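# Characteristic Kernels on Abelian Groups from Bochner's Theorem Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is characteristic when distinct probabilities have distinct mean elements in its reproducing kernel Hilbert space. Fukumizu, Sriperumbudur, Gretton and Schölkopf showed that a real continuous shift-invariant kernel on a locally compact Abelian group has this property exactly when the support of its Bochner measure contains every nontrivial character. This note gives a short proof that needs only one theorem of Fourier analysis, namely Bochner's, which is already required to state the result. Pontryagin duality, Fourier inversion, Plancherel's theorem and Haar measure on the dual group are not used. The proof holds on every locally compact Abelian group and also covers complex-valued kernels.

## 1 Introduction

Kernel methods compare probability distributions through their mean elements in a reproducing kernel Hilbert space (RKHS). The comparison loses no information if the kernel is *characteristic*. For shift-invariant kernels on $\mathbb{R}^n$, this property is decided by the support of the Bochner measure [7, 8]. The main theorem of Fukumizu, Sriperumbudur, Gretton and Schölkopf [4, Theorems 7 and 8] extends the criterion to all locally compact Abelian (LCA) groups.

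The harder direction asks for two probabilities whose Fourier transforms differ only inside a given gap in the support. In [4], a bump function is built on the dual group using the Haar measure there. It is carried back to the group by Pontryagin duality and Bochner's theorem on the dual, then modulated and written as a multiple of a difference of two probabilities. The other direction quotes the uniqueness theorem for Fourier transforms of measures.

Later proofs treat restricted classes of groups. Wang and Zhang [10, Theorem 3.2] give a short proof on $\mathbb{R}^n$, using smooth bumps and Fourier inversion in the Schwartz class. Steinwart and Ziegel [9, Corollary 4.4] handle compact metrizable Abelian groups through eigenfunction expansions. Carmeli et al. [1] prove the companion criterion for universality on second countable groups. On a general LCA group, one can shorten [4] by quoting the existence of nonzero integrable functions whose transforms vanish outside a given open set [6, Section 1.6.4]. That fact contains the whole difficulty, and its standard proof goes through the inversion and Plancherel theorems.

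We avoid these theorems by never prescribing a bump on the dual. Instead, we restrict the Bochner measure of a compactly supported kernel to a small set. The Cauchy–Schwarz inequality shows that the resulting function $\psi$ is square integrable. Commutativity of convolution then shows that the density $p\propto|\psi|^2$ is band-limited. If the character $\gamma_0$ lies in the gap, the two probabilities have densities

$$p\qquad\text{and}\qquad(1+\operatorname{Re}\gamma_0)\,p .$$

The identity that gives square integrability also replaces the uniqueness theorem in the other direction.

The ingredients have classical sources. Reading a convolution in both orders is the first step in the usual proof of the inversion theorem ([2]; [6, Section 1.5.1]), and the point here is that the remaining steps are unnecessary. The $L^2$ estimate is a standard kind of argument for positive definite functions dominated by an integrable one (cf. [5]). Modulation by a character is used in [4, 7, 8], and similar constructions on the line appear in [3, Section XV.2]. The reduction to Eq. (3) below is also standard [7, 10].

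Section 2 fixes notation and recalls Bochner's theorem. Section 3 gives the proof, followed by examples.

## 2 Preliminaries: Mean elements and Bochner's theorem

Let $G$ be an LCA group with Haar measure $dx$. No countability assumption is made. The continuous characters of $G$ form the dual group $\widehat G$, written additively and given the topology of uniform convergence on compact sets.¹ We write $(x,\gamma)=\gamma(x)$.

Let $M(G)$ and $M(\widehat G)$ be the spaces of finite regular complex Borel measures. As in [4], all probabilities are regular. A function $g\in L^1(G)$ is identified with the measure $g\,dx$, and $C_c(G)$ denotes the real continuous functions of compact support. For $\mu\in M(G)$, $\lambda\in M(\widehat G)$ and a bounded continuous function $h$ on $G$, put

$$\widehat\mu(\gamma)=\int_G(-x,\gamma)\,d\mu(x),\qquad \lambda^\vee(x)=\int_{\widehat G}(x,\gamma)\,d\lambda(\gamma),\qquad (\mu*h)(x)=\int_G h(x-y)\,d\mu(y).$$

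All three functions are bounded and continuous, because the integrands are bounded and jointly continuous, and each measure has arbitrarily little mass outside a suitable compact set.

A function $\phi:G\to\mathbb C$ is positive definite when the kernel $k(x,y)=\phi(x-y)$ is. For continuous $\phi$, the mean element of a probability $P$ is the function

$$m_P=\int_G k(\cdot,y)\,dP(y)=P*\phi .$$

The kernel is *characteristic* if $m_P=m_Q$ implies $P=Q$.

**Theorem 1** (Bochner; [6, Section 1.4.3]). *Every continuous positive definite function on $G$ equals $\Lambda^\vee$ for exactly one non-negative $\Lambda\in M(\widehat G)$.*

The proof in [6] precedes the inversion, Plancherel and duality theorems and uses none of them.

It follows that $\lambda\mapsto\lambda^\vee$ is injective on all of $M(\widehat G)$. Indeed, if $\lambda^\vee=0$, then $(\bar\lambda)^\vee(x)=\overline{\lambda^\vee(-x)}=0$, so we may assume that $\lambda$ is real. Its positive and negative parts then represent the same positive definite function, and hence coincide.

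## 3 The characteristic property on locally compact Abelian groups

### 3.1 Two Fourier identities

For $\mu\in M(G)$ and $\lambda\in M(\widehat G)$, Fubini's theorem² gives

$$\mu*\lambda^\vee=(\widehat\mu\,\lambda)^\vee. \tag{1}$$

For $f\in C_c(G)$, the Gram kernel $\kappa_f(x-y)=\int_G f(z-x)f(z-y)\,dz$ is continuous and positive definite. Theorem 1 gives $\kappa_f=\sigma_f^\vee$, where $\sigma_f\ge0$ has total mass $\kappa_f(0)=\|f\|_2^2$. Integrating the two expressions for $\kappa_f(x-y)$ against $d\mu(y)\,d\bar\mu(x)$ gives

$$\|\mu*f\|_2^2=\int_{\widehat G}|\widehat\mu|^2\,d\sigma_f\qquad(\mu\in M(G)). \tag{2}$$

### 3.2 The support criterion for shift-invariant kernels

Fix a continuous positive definite function $\phi=\Lambda^\vee$, possibly complex-valued, and define the closed symmetric set

$$S=\operatorname{supp}(\Lambda)\cup(-\operatorname{supp}(\Lambda))\cup\{0\}.$$

Let $P,Q$ be probabilities and put $\mu=P-Q$. By Eq. (1), $m_P-m_Q=(\widehat\mu\Lambda)^\vee$. This vanishes exactly when $\widehat\mu\Lambda=0$, that is, when the continuous function $\widehat\mu$ vanishes on $\operatorname{supp}(\Lambda)$. Since $\widehat\mu(-\gamma)=\overline{\widehat\mu(\gamma)}$ and $\widehat\mu(0)=0$, we obtain

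$$m_P=m_Q\quad\Longleftrightarrow\quad \widehat P=\widehat Q\ \text{ on }S. \tag{3}$$

**Theorem 2.** *If $S=\widehat G$, then $\phi(x-y)$ is characteristic.*

*Proof.* Suppose $m_P=m_Q$ and put $\mu=P-Q$. By Eq. (3), $\widehat\mu=0$. By Eq. (2), the continuous function $\mu*f$ vanishes for every $f\in C_c(G)$. Its value at $0$ is $\int f(-y)\,d\mu(y)$, so the regular measure $\mu$ is zero. $\square$

The converse rests on the following construction.

**Lemma 3.** *For every neighborhood $W$ of $0$ in $\widehat G$, there is a continuous probability density $p$ on $G$ with $p(0)>0$ and $\widehat p=0$ outside $W$.*

*Proof.* Take $f\in C_c(G)$ with $\|f\|_1=1$. The regular measure $\sigma=\sigma_f$ is nonzero, so its support contains a point. Choose an open neighborhood $V$ of that point so small that $C=V-V$ satisfies $C-C\subset W$. Put

$$\psi(x)=\int_V(x,\gamma)\,d\sigma(\gamma).$$

This function is continuous, and $\psi(0)=\sigma(V)>0$.

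Let $K\subset G$ be compact, and let $g$ equal $\psi$ on $K$ and $0$ elsewhere. The Cauchy–Schwarz inequality, Eq. (2) and the bound $\|g*f\|_2\le\|g\|_2\|f\|_1$ give

$$\|g\|_2^2=\int_G g\,\overline\psi\,dx=\int_V\widehat g\,d\sigma\le\sigma(V)^{1/2}\,\|g*f\|_2\le\sigma(V)^{1/2}\,\|g\|_2 .$$

Thus $\int_K|\psi|^2dx\le\sigma(V)$ for every $K$, and so $\psi\in L^2(G)$.² Set $p=|\psi|^2/\|\psi\|_2^2$. Since

$$|\psi(x)|^2=\int_V\int_V(x,\gamma_1-\gamma_2)\,d\sigma(\gamma_1)\,d\sigma(\gamma_2),$$

we have $p=\rho^\vee$ for a measure $\rho\in M(\widehat G)$ concentrated on $C$.

Now let $\gamma\notin W$. The function $\bar\gamma p$ is represented by a translate of $\rho$ concentrated on $C-\gamma$. Apply Eq. (1) to each side of

$$(\bar\gamma p)*p=p*(\bar\gamma p).$$

The left side is represented by a measure concentrated on $C$, and the right side by one concentrated on $C-\gamma$. These sets are disjoint because $\gamma\notin C-C$. The representing measure is unique, so it is zero. Therefore

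$$0=\int_G\big((\bar\gamma p)*p\big)\,dx=\int_G\bar\gamma p\,dx\int_G p\,dx=\widehat p(\gamma).\qquad\square$$

**Theorem 4.** *If $S\ne\widehat G$, then $\phi(x-y)$ is not characteristic.*

*Proof.* Take $\gamma_0\notin S$. The closed set $(S-\gamma_0)\cup(S+\gamma_0)$ does not contain $0$, so Lemma 3 gives a density $p$ whose transform vanishes on it. The function $q=(1+\operatorname{Re}\gamma_0)\,p$ is non-negative, and for $\gamma\in S$,

$$\widehat q(\gamma)-\widehat p(\gamma)=\tfrac12\,\widehat p(\gamma-\gamma_0)+\tfrac12\,\widehat p(\gamma+\gamma_0)=0 .$$

Taking $\gamma=0$ shows that $q$ is a probability density. By Eq. (3), $p\,dx$ and $q\,dx$ have the same mean element. They are distinct because $p$ and $q$ are continuous and $q(0)=2p(0)>0$. $\square$

Theorems 2 and 4 contain the result of [4] in its original form.

**Corollary 5** ([4, Theorems 7 and 8]). *Let $\phi=\Lambda^\vee$ be a continuous positive definite function on an LCA group $G$. The condition $\operatorname{supp}(\Lambda)=\widehat G$ suffices for $\phi(x-y)$ to be characteristic. For real-valued $\phi$, the kernel is characteristic exactly when one of the following holds:*

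*(i) $\{0\}$ is not open in $\widehat G$, and $\operatorname{supp}(\Lambda)=\widehat G$;*

*(ii) $\{0\}$ is open in $\widehat G$, and $\operatorname{supp}(\Lambda)\supset\widehat G\setminus\{0\}$.*

*If $G$ is compact, then $\{0\}$ is open.*

*Proof.* The first claim follows from Theorem 2. If $\phi$ is real, then $\phi(-x)=\overline{\phi(x)}=\phi(x)$, so $\Lambda$ is symmetric by uniqueness. The condition $S=\widehat G$ then reads $\operatorname{supp}(\Lambda)\supset\widehat G\setminus\{0\}$. When $\{0\}$ is not open, a closed set with this property is all of $\widehat G$.

If $G$ is compact, translation invariance gives $\int_G\gamma\,dx=0$ for every nontrivial character $\gamma$, and hence $\sup_G|\gamma-1|\ge1$. Thus $\{0\}$ is open. $\square$

The first two examples show what the construction produces on familiar groups. The third shows why $S$ includes the reflected support.

**Example 1.** Compact $G$: Normalize the Haar measure and take $f=1$. Then $\sigma_f=\delta_0$ and $p=1$, so Theorem 4 compares the uniform density with $1+\operatorname{Re}\gamma_0$.

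**Example 2.** $(\mathbb Z,+)$: Let $f$ be the indicator of $\{0\}$, so that $\sigma_f$ is the uniform probability on the circle. A small arc $V=(-a,a)$ gives $\psi(n)=\sin(an)/(\pi n)$ and $p(n)=\sin^2(an)/(\pi an^2)$, with $\psi(0)=p(0)=a/\pi$.

**Example 3.** $(\mathbb R,+)$: The measure $d\Lambda=e^{-\omega}d\omega$ on $[0,\infty)$ gives $\phi(x)=1/(1-\sqrt{-1}\,x)$. This complex-valued kernel is characteristic by Theorem 2, although $\operatorname{supp}(\Lambda)$ is only a half-line.

## 4 Conclusions

The support criterion of [4] follows from Bochner's theorem on $G$ and elementary integration. Eq. (2) serves both directions: it shows that a measure is determined by its Fourier transform, and it shows that $|\psi|^2$ is integrable. Commuting one convolution then shows that this function is band-limited, and the two indistinguishable probabilities can be written down directly. The separate sufficient conditions in [4] for non-Abelian compact groups and for $\mathbb R_+^n$ are not treated here.

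## Footnotes

¹ Section 3.1 of [4] describes the dual topology through evaluations at points. The results quoted there from [6], including local compactness of $\widehat G$, concern the standard topology used here.

² Two routine remarks cover groups that are not second countable. First, products of regular measures are taken to be their regular (Radon) products, and every integration with respect to $dx$ in an application of Fubini's theorem takes place on a $\sigma$-compact set. Second, for continuous $h\ge0$ we have $\int_Gh\,dx=\sup_K\int_Kh\,dx$ over compact sets $K$, by inner regularity of Haar measure on the open sets $\{h>1/n\}$.
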